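# AUDITSUV: HOW OFTEN VALIDITY AND UTILITY MUST BE DECOUPLED IN FEDERATED CLIENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSUV selects federated clients by learning a linear validity model and a kernel utility model separately, on the premise that merging them into one score is harmful. We determine how large the harm is and how many separate observations remove it. The objective is validity times utility, summed over $n$ selections from a finite pool. We assume validities bounded away from zero, $d$ validity features, and a utility kernel of rank $m$ with $d\le m\le\mathrm{poly}(d)$. All rates are worst-case, hold for long horizons, and omit logarithms.

A selector that sees only the product has minimax regret $\sqrt{dmn}$ up to a factor $d^{o(1)}$, against $\sqrt{mn}$ with full decoupling. If $m\ge d^p$ for a fixed integer $p\ge1$, our algorithm AuditSUV attains the better rate with about $d\,n^{1/(p+1)}$ separate validity reports instead of $n$. With at most $n^{1/(p+1)}$ reports, every selector has regret $\Omega(\sqrt{d^{p+1}n})$, even when all expected validities and utilities lie in $[0.4,0.6]$.

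## 1 INTRODUCTION

In federated learning (FL), a server can involve only a few clients in each training round. A selected client helps only if its update arrives in time and improves the model. The FedSUV paper (Anonymous) calls these two uncertain quantities *validity* and *utility*, and takes their cumulative product as the goal of client selection.

That paper argues against *coupling*, the practice of feeding a single combined score to a bandit algorithm. Its example of multiplicative coupling is Oort (Lai et al., 2021). FedSUV instead fits a linear model to validity and a Gaussian process to utility. Its analysis contains no lower bound, so it leaves open whether a well-designed coupled selector could do equally well. There is reason to expect that one could: near a positive operating point, a product is approximately a sum.

This paper measures the value of decoupling. The server always observes the product of validity and utility. On at most $B$ of its $n$ selections, which we call *audits*, it also observes the factors. Coupled selectors have $B=0$, and FedSUV has $B=n$. Throughout, the pool is finite, validities are bounded away from zero, validity has $d$ features, and the utility kernel has rank $m$.

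We make three contributions, stated here for long horizons and up to logarithms. First, for $d\le m\le\mathrm{poly}(d)$, coupling multiplies the minimax regret by $d^{1/2-o(1)}$. Second, almost all of FedSUV's decoupled feedback is unnecessary. If $m\ge d^p$, about $d\,n^{1/(p+1)}$ audits give the optimal fully decoupled rate. Third, this power of $n$ cannot be lowered when $m$ is polynomially smaller than $d^{p+1}$. For $m=d^p$, a budget of $n^{1/(p+1)}$ gives the same rate as no audits at all. The critical exponent therefore runs through $1/2,1/3,1/4,\dots$ as the utility model becomes richer.

## 2 RELATED WORK

The closest literature falls into three groups: bandits that observe only a product, bandits that observe its factors, and estimation with nuisance parameters.

Among product-only models, rank-one bandits have regret additive in the numbers of rows and columns when the average factors are bounded away from zero (Katariya et al., 2017a). The needle-in-a-haystack instance of Katariya et al. (2017b) instead uses factors that are mostly zero. Jun et al. (2019) study bilinear rewards and note the lower bound inherited from linear bandits. Lattimore & Hao (2021) and Huang et al. (2021) obtain optimal dimension dependence for quadratic and polynomial rewards on the ball. Their hard instances have additive noise and factors near zero on most actions. We show that, with general features, the dimensions multiply even for Bernoulli outcomes, polynomially many clients, and almost constant factors.

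Factor observations are used in composite Bayesian optimization (Astudillo & Frazier, 2019), factored-reward bandits (Mussi et al., 2024), and hybrid-feedback bandits (Wu et al., 2026). These works, like FedSUV, observe the components in every round. To our knowledge, the number of such observations needed for the optimal rate has not been determined.

In semiparametric estimation, Mackey et al. (2018) show that $p$-th order orthogonality tolerates nuisance errors $o(n^{-1/(2p+2)})$. Our upper bound uses this principle, with validity as the nuisance. It also uses the layered sampling of Auer (2002), Chu et al. (2011) and Valko et al. (2013), and a misspecification argument of the kind in Lattimore et al. (2020). Our lower bound uses the testing method of Auer et al. (2002). The new ingredients are an iterated linearization of the product and exact factorizations that hide one good client. Together they identify which order $p$ is affordable.

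## 3 PROBLEM FORMULATION

There are $N\ge K$ clients and $T$ rounds, and we write $n=KT$. Client $i$ has a known feature $x_i\in\mathbb R^d$ and a known kernel feature $\psi_i=\psi(x_i)$, both of norm at most one. Its expected validity and utility are

$$v_i=\langle\theta,x_i\rangle\in[\kappa,1],\qquad u_i=\langle\omega,\psi_i\rangle\in[0,1],$$

where $\theta$ and $\omega$ are unknown and have norm at most one. The floor $\kappa\in(0,0.4]$ is a known constant. This is FedSUV's model, with a bounded kernel norm in place of the Gaussian prior and with the floor added.

The *rank* of the kernel is the dimension of the span of the $\psi_i$. We also use the information gain

$$\gamma=\max_{i_1,\dots,i_n}\log\det\Big(I+\sum_{j=1}^n\psi_{i_j}\psi_{i_j}^\top\Big).$$

Rank at most $m$ implies $\gamma\le m\log(1+n)$.

In round $t$, the server selects a set $\mathcal A_t$ of at most $K$ clients and marks some of them for audit. Client $i$ draws $v_{i,t}\in\{0,1\}$ and $u_{i,t}\in[0,1]$ from fixed laws with means $v_i$ and $u_i$. All draws are independent. The server observes the *score* $v_{i,t}u_{i,t}$ of every selected client, and both factors of every audited client. It may make at most $B$ audits in total.

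Let $f_i=v_iu_i$. The regret for FedSUV's objective (OPT) is

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_{|\mathcal A|=K}\sum_{i\in\mathcal A}f_i-\sum_{i\in\mathcal A_t}f_i\Big).\tag{1}$$

We work with (1), and not with the area metric of FedSUV's Theorem 5.5. Let $R^*(B)$ be the minimax regret with budget $B$, maximized over pools with at most $N$ clients, feature dimension at most $d$, and rank at most $m$. Constants may depend on $\kappa$ and on parameters declared fixed. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(2Nn)$.

The budget restricts the information that a selector uses. A selector that uses every timeout is auditing every selection. The restriction matters when realized utility can be zero, since a zero score then has two explanations. FedSUV's utility is zero whenever training accuracy does not change.

## 4 AUDITSUV: FRAMEWORK DESIGN

We first make the product approximately linear (§4.1), then describe the estimator (§4.2) and the selection rule (§4.3). Fix an order $p\ge1$.

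### 4.1 LINEARIZING THE PRODUCT

Let $Q(z)=-\sum_{j=1}^p(1-z)^j=\sum_{j=0}^p\pi_jz^j$. Suppose a client has preliminary estimates $\hat v\in[\kappa,1]$ and $\hat f\in[0,1]$. With $z=v/\hat v$, the geometric series for $1/z$ gives the identity

$$f=\hat vu+fQ(z)-\hat vu(1-z)^{p+1}.\tag{2}$$

We drop the last term and replace $f$ by $\hat f$ on the right. The result is linear in a fixed unknown vector: $\hat vu+\hat fQ(z)=\langle\vartheta,\phi\rangle$, where

$$\phi=\Big(\hat v\psi,\ \big(\hat f\pi_j(x/\hat v)^{\otimes j}\big)_{j=0}^p\Big),\qquad\vartheta=\big(\omega,\ (\theta^{\otimes j})_{j=0}^p\big).\tag{3}$$

If $|1-z|\le\eta\le1/2$, then $|Q(z)|\le2\eta$, so

$$|f-\langle\vartheta,\phi\rangle|\le2\eta|f-\hat f|+\eta^{p+1}.\tag{4}$$

Repeated refinement of $\hat f$ shrinks the first error term. The second is small even for a rough validity estimate. The cost is $O(d^p)$ extra features.

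### 4.2 ESTIMATING IN STAGES

A *stage* has a threshold $\sigma\le1$ and stores pairs $(\phi_j,y_j)$. Let $H=I+\sum_j\phi_j\phi_j^\top$. A feature $\phi$ has *width* $\|\phi\|_{H^{-1}}$ and *prediction* $\phi^\top H^{-1}\sum_j\phi_jy_j$.

Given a candidate set, the stage selects the candidates of width greater than $\sigma$, in index order, while slots remain. After the round, it processes their observations in the same order. It stores a pair only if its width under the current, updated $H$ exceeds $\sigma/2$. Stages do not share observations.

Each level $\ell=1,\dots,L$ has a validity stage with threshold $\sigma'_\ell$ and a score stage with threshold $\sigma_\ell$. The parameters are

$$\Gamma=\gamma+(p+1)d^p\log\big(1+n(2/\kappa)^{2p+2}\big),\qquad L=\max\{1,\lceil\tfrac12\log_2(n/\Gamma)\rceil\},$$

$$\alpha=\sqrt{\log(4LNTn)},\qquad\beta=\alpha+\sqrt{p+2},\qquad\epsilon_\ell=2^{-\ell},$$

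$$\eta_\ell=\tfrac1{64}\min\big\{\Gamma^{-1/2},(\epsilon_\ell^2/\Gamma)^{1/(2p+2)}\big\},\qquad\sigma'_\ell=\frac{\kappa\eta_\ell}{\beta},\qquad\sigma_\ell=\frac{\epsilon_\ell}{2\beta}.$$

Any known upper bound on $\gamma$ can replace $\gamma$ here and in Theorem 5.1.

### 4.3 ONLINE SELECTION PROCESS

Each round starts with all clients in the candidate set $S$, with $h=K$ free slots, and with $\hat f_i=0$. Selecting a client removes it from $S$ and decreases $h$. Selection ends as soon as $h=0$. Each level has three steps, summarized in Appendix A.

**Auditing.** Run the validity stage on the features $x_i$. The clients it selects are audited and supply the observations $v_{i,t}$. For each remaining candidate, set $\hat v_i$ to its prediction, clipped to $[\kappa,1]$.

**Scoring.** Run the score stage on the features (3). The clients it selects supply their scores. For each remaining candidate, replace $\hat f_i$ by its prediction, clipped to $[0,1]$.

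**Classifying.** Let $\lambda$ be the $h$-th largest $\hat f_i$ in $S$. Select the candidates with $\hat f_i>\lambda+2\epsilon_\ell$. Remove those with $\hat f_i<\lambda-2\epsilon_\ell$ from $S$.

After level $L$, any free slots are filled arbitrarily from $S$. The algorithm never needs the utility of an invalid participant.

The *coupled variant* skips auditing and uses $\phi_i=x_i\otimes\psi_i$, $\Gamma=1+d\gamma$ and $\beta=\alpha+1$.

## 5 THEORETICAL RESULTS

We bound the regret of AuditSUV, prove a lower bound for every budget, and then combine the two. All proofs appear in Appendix B.

### 5.1 REGRET PERFORMANCE

The first theorem holds for every kernel.

**Theorem 5.1.** *In the model of Section 3, for fixed $p\ge1$, AuditSUV always makes at most*

$$\tilde O\big(d\,(n^{1/(p+1)}+K+\gamma+d^p)\big)$$

*audits, and*

$$\mathrm{Regret}_T=\tilde O\Big(\sqrt{(\gamma+d^p)\,n}+(K+d)(\gamma+d^p)\Big).$$

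*The coupled variant makes no audits and has regret $\tilde O\big(\sqrt{(1+d\gamma)n}+K(1+d\gamma)\big)$.*

The last statement is the usual product-kernel reduction (Krause & Ong, 2011), included as a benchmark.

### 5.2 LOWER BOUND ANALYSIS

The next theorem shows that nearly constant factors can hide the best clients as effectively as an unstructured bandit problem.

**Theorem 5.2.** *Let $r,s$ be positive integers such that $r=1$ or both are even. Put $k=r+s$ and $c_k=(40k^4)^{-k}$. For every integer $q\ge2$, there is a pool of $Kq^k$ clients, with feature dimension at most $\binom kr q^r$ and rank at most $\binom ks q^s$, on which every selector with budget $B$ has*

$$\mathrm{Regret}_T\ge\frac n8\min\Big\{\frac14\sqrt{\frac{q^k}{n}},\ c_k,\ c_k\Big(\frac qB\Big)^{k/2}\Big\}\tag{5}$$

*for some instance with Bernoulli outcomes and all $v_i,u_i\in[0.4,0.6]$. The last term is infinite when $B=0$. If $r=1$, the utility kernel is $\langle x,x'\rangle^s$.*

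Taking $B=0$ gives the price of coupling.

**Theorem 5.3.** *Fix $A\ge1$ and $\xi>0$. Let $d$ be sufficiently large, $d\le m\le d^A$, $N\ge Kdm$, and $n\ge(K+m)^4$. Then*

$$\Omega\big(d^{-\xi}\sqrt{dmn}\big)\le R^*(0)\le\tilde O\big(\sqrt{dmn}\big),\qquad R^*(n)=\tilde\Theta\big(\sqrt{mn}\big).$$

*If $m=\lceil d^\nu\rceil$ for a fixed rational $\nu\ge1$, the factor $d^{-\xi}$ can be removed.*

### 5.3 THE DECOUPLING THRESHOLD

**Theorem 5.4.** *Fix an integer $p\ge1$. Let $d\ge2(p+1)$, $m\ge d^p$, $N\ge Kdm$, and $n\ge(K+m)^{p+3}$.*

*(a) There is $B^+=\tilde O(d\,n^{1/(p+1)})$ such that $R^*(B)=\tilde\Theta(\sqrt{mn})$ for all $B\ge B^+$.*

*(b) If $B\le n^{1/(p+1)}$, then $R^*(B)=\Omega(\sqrt{d^{p+1}n})$. If also $m=d^p$, then $R^*(B)=\tilde\Theta(\sqrt{dmn})$.*

To interpret this, let $m=\lceil d^\nu\rceil$ for a fixed real $\nu\ge1$, take $p=\lfloor\nu\rfloor$, and let $N$ and $n$ be polynomial in $d$. The regret in (b) then exceeds the regret in (a) by a power of $d$. The number of audits needed for the optimal rate therefore lies between $n^{1/(\lfloor\nu\rfloor+1)}$ and $\tilde O(d)$ times that quantity.

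## 6 AN ILLUSTRATIVE INSTANCE

The case $p=1$ shows the mechanism. Clients are indexed by pairs $w\in[q]^2$, and one pair $w^*$ is hidden. With $b_j=\mathbf 1[w_j=w_j^*]$, set

$$2v=1+\delta b_1-\delta b_2,\qquad 2u=1-\frac{\delta b_1}{1+\delta}+\frac{\delta b_2}{1-\delta}.$$

Both functions are linear in $O(q)$ features, yet

$$4vu=1+\frac{2\delta^2}{1-\delta^2}\,b_1b_2.$$

The scores carry no trace of the hidden row or column, so a coupled selector must search all $q^2$ pairs. The hardest choice is $\delta^2\asymp q/\sqrt n$. Averaged over $w^*$, an audit carries information $O(\delta^2/q)$, so about $\sqrt n$ audits are needed before they help.

A utility model of degree $p$ can cancel validity through order $p$. The same hidden gain then comes from a larger perturbation, with $\delta^{p+1}\asymp\sqrt{q^{p+1}/n}$. Audits begin to detect it at $q/\delta^2\asymp n^{1/(p+1)}$.

## 7 CONCLUSIONS

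Under the conditions of Theorems 5.3 and 5.4, FedSUV's premise is correct: decoupling improves worst-case regret by about $\sqrt d$, and by no more. A vanishing fraction of decoupled observations delivers the whole gain, and we have determined the exponent of their number in the horizon. A factor $\tilde O(d)$ in the threshold remains open. Our lower bounds are worst-case over kernels of a given rank, and we make no such claim for the squared exponential kernel.

## REFERENCES

Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript.

R. Astudillo and P. Frazier. Bayesian optimization of composite functions. *ICML*, 2019.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

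B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. *AISTATS*, 2017a.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Bernoulli rank-1 bandits for click feedback. *IJCAI*, 2017b.

A. Krause and C. Ong. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.

F. Lai, X. Zhu, H. Madhyastha, and M. Chowdhury. Oort: Efficient federated learning via guided participant selection. *OSDI*, 2021.

T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

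L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

M. Mussi, S. Drago, M. Restelli, and A. M. Metelli. Factored-reward bandits with intermediate observations. *ICML*, 2024.

M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

X. Wu, J. Steiger, B. Li, and R. Srikant. Hybrid feedback-guided optimal learning for wireless interactive panoramic scene delivery. arXiv:2602.07273, 2026.

## A THE PSEUDOCODE OF AUDITSUV

```
for t = 1, ..., T:
    S = all clients;  h = K;  all score estimates = 0
    for l = 1, ..., L (leave the loop as soon as h = 0):
        select and audit candidates that are wide in validity stage l
        estimate validity on S and form the features (3)
        select candidates that are wide in score stage l
        update the score estimates on S and classify
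    fill any free slots from S
    update each stage using only its own selections
```

## B PROOFS OF THEORETICAL RESULTS

**The proof of Theorem 5.1.**

*Step 1: counting selections.* Consider a stage with threshold $\sigma$ for which $\log\det H\le G$ always holds. Each stored pair increases $\log\det H$ by at least $\log(1+\sigma^2/4)\ge\sigma^2/8$. Hence at most $8G/\sigma^2$ pairs are stored.

If a selected pair is not stored, its squared width has fallen by a factor of at least four within that round. For $H'\succeq H$,

$$\frac{\phi^\top H^{-1}\phi}{\phi^\top H'^{-1}\phi}\le\lambda_{\max}(H^{-1/2}H'H^{-1/2})\le\frac{\det H'}{\det H}.$$

There are therefore at most $G$ such rounds. On every sample path, the number of selections made by the stage is at most

$$8G/\sigma^2+KG.\tag{6}$$

For a validity stage we can take $G=\Gamma_0:=d\log(1+n)$.

For a score stage we can take $G=\Gamma$. Indeed, the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. The first block in (3) contributes at most $\gamma$, because $\hat v\le1$. The remaining block has dimension at most $(p+1)d^p$. Its features have norm at most $(2/\kappa)^{p+1}$, because $\sum_j|\pi_j|\le2^{p+1}$.

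*Step 2: concentration.* Order the $2L$ stages as they are run within a round. Give each stage its own independent table of outcomes, indexed by client and round. This preserves the law of the process, since a client is selected at most once per round.

Fix a stage and condition on the tables of all earlier stages. These tables determine its candidate sets, free slots and features in every round. Its selection and storage decisions depend only on widths, so they too are determined. Its stored observations remain independent, lie in $[0,1]$, and have their original means, which we denote by $\bar y_j$.

For a candidate with feature $\phi$ and width $w$, the prediction is $\sum_ja_jy_j$ with $a_j=\phi^\top H^{-1}\phi_j$. Moreover,

$$\sum_ja_j^2=\phi^\top H^{-1}(H-I)H^{-1}\phi\le w^2.$$

Hoeffding's inequality gives

$$\Big|\sum_ja_j(y_j-\bar y_j)\Big|\le\alpha w\tag{7}$$

except with probability $2e^{-2\alpha^2}$. By a union bound over at most $2LNT$ predictions, (7) holds for all of them with probability at least $1-1/n$. Steps 3 and 4 assume this event.

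*Step 3: accuracy.* Suppose that the candidate's mean and all stored means are within $\mu$ of the linear model with parameter $\vartheta$. We have

$$\sum_ja_j\langle\vartheta,\phi_j\rangle=\langle\vartheta,\phi\rangle-\phi^\top H^{-1}\vartheta.$$

If $J$ pairs are stored, (7) and Cauchy–Schwarz bound the prediction error by

$$w(\alpha+\|\vartheta\|)+\mu(1+w\sqrt J).\tag{8}$$

Clipping does not increase the error.

A validity stage has parameter $\theta$ and $\mu=0$. Candidates that pass it have $w\le\sigma'_\ell$, so $|\hat v_i-v_i|\le\kappa\eta_\ell$. Thus $|1-v_i/\hat v_i|\le\eta_\ell$.

We show by induction on $\ell$, simultaneously for all rounds, that the score estimates of level $\ell$ satisfy $|\hat f_i-f_i|\le\epsilon_\ell$. The initial estimates satisfy this with $\epsilon_0=1$. By the induction hypothesis and (4), every feature presented to score stage $\ell$, in any round, has model error at most

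$$\mu=4\eta_\ell\epsilon_\ell+\eta_\ell^{p+1}\le\frac{\epsilon_\ell}{8\sqrt\Gamma}.$$

For a candidate that passes this stage, $w\le\sigma_\ell$. Also $\|\vartheta\|\le\sqrt{p+2}$, $J\le8\Gamma/\sigma_\ell^2$ and $\Gamma\ge1$. Hence (8) is at most $\beta\sigma_\ell+4\mu\sqrt\Gamma\le\epsilon_\ell$, which completes the induction.

*Step 4: the loss in one round.* Define the potential as the total $f$-value of the clients already selected, plus the sum of the $h$ largest $f$-values in $S$. The algorithm maintains $|S|\ge h$. The potential starts at the optimal value and ends at the value of $\mathcal A_t$.

Classification does not change the potential:

- A client that it selects has $f_i>\lambda+\epsilon_\ell$, and so beats every candidate with $\hat f_j\le\lambda$. Fewer than $h$ candidates have $\hat f_j>\lambda$, so this client belongs to every optimal $h$-subset of $S$.
- A client that it removes has $f_i<\lambda-\epsilon_\ell$, and so is beaten by at least $h$ candidates.

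After classification at level $\ell$, all $f$-values in $S$ lie in an interval of length $6\epsilon_\ell$. The same holds trivially for $\ell=0$. Selecting an arbitrary candidate lowers the potential by at most the length of this interval. A selection by either stage of level $\ell$ therefore costs at most $12\epsilon_\ell$, and a final filling selection costs at most $6\epsilon_L$.

*Step 5: summation.* The failure event contributes at most one to the regret. By (6),

$$\mathrm{Regret}_T\le1+6n\epsilon_L+\sum_{\ell=1}^L12\epsilon_\ell\Big(\frac{8\Gamma}{\sigma_\ell^2}+K\Gamma+\frac{8\Gamma_0}{(\sigma'_\ell)^2}+K\Gamma_0\Big).$$

The choice of $L$ gives $\epsilon_L\le\sqrt{\Gamma/n}$ and $\Gamma/\epsilon_L^2\le4\max\{\Gamma,n\}$. Thus the score stages and the filling selections contribute $\tilde O(\sqrt{\Gamma n}+K\Gamma)$. Next,

$$(\sigma'_\ell)^{-2}=\tilde O\big(\Gamma+(\Gamma/\epsilon_\ell^2)^{1/(p+1)}\big).\tag{9}$$

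Since $p\ge1$, we have $\epsilon_\ell(\Gamma/\epsilon_\ell^2)^{1/(p+1)}\le\sqrt\Gamma$. The validity stages therefore contribute $\tilde O(d\Gamma+Kd)$. As $\Gamma=\tilde O(\gamma+d^p)$, the regret bound follows.

Summing (6) over the validity stages and using (9) gives at most $\tilde O(d(K+\Gamma+n^{1/(p+1)}))$ audits on every sample path.

For the coupled variant, $f_i=\langle\theta\otimes\omega,x_i\otimes\psi_i\rangle$ holds exactly. Since $x_ix_i^\top\otimes\psi_i\psi_i^\top\preceq I_d\otimes\psi_i\psi_i^\top$, we have $\log\det H\le d\gamma$. The same proof applies with $\mu=0$ and no validity stages. ∎

The lower bounds use two lemmas. The first is a standard testing argument with audits included.

**Lemma B.1.** *Consider $M\ge4$ types with $K$ clients each, and let $\epsilon>0$. Suppose that each type $w^*$ has an instance with Bernoulli outcomes, all means in $[0.4,0.6]$, and*

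$$4v_wu_w=1+\epsilon\,\mathbf 1[w=w^*].$$

*Suppose that for each $w$, the average of $(2v_w-1)^2+(2u_w-1)^2$ over $w^*$ is at most $\chi$. If $n\epsilon^2/M+B\chi\le1/8$, then every selector with budget $B$ has regret at least $n\epsilon/8$ on one of these instances.*

*Proof.* Let $P_0$ be the law of the history when all factors are Bernoulli$(1/2)$, and let $P_{w^*}$ be its law in instance $w^*$. We apply the chain rule to $\mathrm{KL}(P_0\|P_{w^*})$.

An unaudited selection contributes zero unless its type is $w^*$. In that case it contributes at most $\epsilon^2$, by the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. An audited selection of type $w$ contributes at most $(2v_w-1)^2+(2u_w-1)^2$, because

$$\mathrm{kl}\big(\tfrac12,\tfrac{1+a}2\big)=-\tfrac12\log(1-a^2)\le a^2\qquad(|a|\le1/5).$$

The expected selection counts in the chain rule are taken under $P_0$, so they do not depend on $w^*$. The average divergence is therefore at most $n\epsilon^2/M+B\chi\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

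Let $Z_w\in[0,1]$ be the number of selections of type $w$ divided by $n$. Since $\sum_wZ_w\le1$, the average of $\mathbb E_{w^*}Z_{w^*}$ is at most $1/M+1/4\le1/2$. The regret in instance $w^*$ is at least $(n\epsilon/4)(1-\mathbb E_{w^*}Z_{w^*})$. ∎

The second lemma factors a function that is constant except at one vertex of the cube. Every function on $\{0,1\}^k$ has a unique expansion $F=\sum_{I\subseteq[k]}F_Ib_I$, where $b_I=\prod_{j\in I}b_j$. Allowing complex coefficients, define

$$\|F\|_*=\sum_I|F_I|(2k)^{|I|}.$$

This norm dominates the supremum norm. It is submultiplicative because $b_Ib_J=b_{I\cup J}$.

**Lemma B.2.** *Let $r,s,k$ be as in Theorem 5.2, and let $0<\rho\le1/(40k^3)$. There are real functions $F,G$ on $\{0,1\}^k$, of degrees at most $r$ and $s$, such that*

$$FG=1+\rho^kb_{[k]},\qquad F(0)=G(0)=1,\qquad\|F-1\|_*,\ \|G-1\|_*\le8k^3\rho.$$

*Proof. Case $r=1$.* For $0<\delta\le\rho$, let $F=1+\delta(b_1-b_2-\dots-b_k)$. Then $\|F-1\|_*=2k^2\delta\le1/2$, and the Neumann series gives $\|1/F-1\|_*\le4k^2\delta$.

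Let $c$ be the coefficient of $b_{[k]}$ in $1/F$, and put $G=1/F-c\,b_{[k]}$. Then $G$ has degree at most $k-1=s$, with $G(0)=1$ and $\|G-1\|_*\le4k^2\delta$. Also

$$FG=1-cF(\mathbf 1)\,b_{[k]}.$$

To compute $c$, write $F=1+\delta-\delta z$ with $z=(1-b_1)+b_2+\dots+b_k$. Replacing $b_1$ by $1-b_1$ reverses the sign of the top coefficient. Thus $-c$ is the $k$-th forward difference of $1/(1+\delta-\delta z)$ at $z=0$, namely

$$-c=\frac{k!\,\delta^k}{\prod_{j=0}^k(1+\delta-\delta j)}.$$

The factor with $j=k-1$ equals $F(\mathbf 1)$. The other factors are positive, and their product is at most $1+\delta\le k!$. Hence $-cF(\mathbf 1)\ge\delta^k$. This quantity is continuous in $\delta$ and tends to zero with $\delta$, so it equals $\rho^k$ for some $\delta\in(0,\rho]$.

*Case $r,s$ even.* Consider the polynomial

$$P(z)=1+\frac{\rho^k}{k!}\,z(z-1)\cdots(z-k+1).$$

Every complex root $\zeta$ satisfies $\rho^k(|\zeta|+k)^k\ge1$, so $|\zeta|\ge1/(2\rho)>k$. Since $k$ is even, $P(z)>1$ for real $z$ with $|z|>k$. Therefore $P$ has no real roots, and its roots form conjugate pairs.

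Write $P(z)=\prod_{j=1}^k(1-z/\zeta_j)$. Assign $r/2$ conjugate pairs of factors to $F$ and the other $s/2$ pairs to $G$. Then substitute $z=b_1+\dots+b_k$. Both functions are real, have the required degrees, and equal one at the origin. Their product is $1+\rho^kb_{[k]}$. Since $\|z/\zeta_j\|_*\le4k^2\rho$,

$$\|F-1\|_*,\ \|G-1\|_*\le(1+4k^2\rho)^k-1\le8k^3\rho.\qquad∎$$

**The proof of Theorem 5.2.**

*The pool.* Take $K$ clients of each type $w\in[q]^k$. Let $\tau=\sqrt{1-1/(2k)}$, and define the unit vector

$$e(w)=\Big(\tau,\ \Big(\frac{\mathbf 1[w_j=a]}{k\sqrt2}\Big)_{j\in[k],\,a\in[q]}\Big).$$

Set $x_w=e(w)^{\otimes r}$ and $\psi_w=e(w)^{\otimes s}$. Distinct types have distinct $x_w$, so $\psi_w$ is a function of $x_w$. If $r=1$, then $\langle\psi_w,\psi_{w'}\rangle=\langle x_w,x_{w'}\rangle^s$.

Each coordinate of $e(w)^{\otimes j}$ depends on at most $j$ letters of $w$. For $j\le k$, such functions span a space of dimension at most $\binom kjq^j$. The vectors $e(w)^{\otimes j}$ therefore span at most that many dimensions. Writing the features in orthonormal bases of their spans gives the stated dimension and rank. Projecting a parameter onto the span preserves its values and does not increase its norm.

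*The instances.* Let $\epsilon$ be the minimum in (5), and put $\rho=\epsilon^{1/k}\le1/(40k^4)$. Take $F,G$ from Lemma B.2. For a hidden type $w^*$, let $b_j=\mathbf 1[w_j=w^*_j]$, and use Bernoulli outcomes with means

$$v_w=F(b)/2,\qquad u_w=G(b)/2.$$

Since $8k^3\rho\le1/5$, these means lie in $[0.4,0.6]$. Their product satisfies $4v_wu_w=1+\epsilon\mathbf 1[w=w^*]$.

We next check the parameter norms. For $|I|\le j\le k$, one coordinate of $e(w)^{\otimes j}$ equals $\tau^{j-|I|}(k\sqrt2)^{-|I|}b_I$. Because $\tau^k\ge1/\sqrt2$, the monomial $b_I$ is a linear form in $e(w)^{\otimes j}$ of norm at most $\sqrt2(2k)^{|I|}$. Thus $v$ has a parameter of norm at most $\|F\|_*/\sqrt2\le1.2/\sqrt2<1$. The same holds for $u$.

*The information in audits.* Fix $w$ and draw $w^*$ uniformly. The probability that $b\ne0$ is at most $k/q$, and $F(0)=G(0)=1$. In Lemma B.1 we can therefore take

$$\chi=\frac kq\cdot2(8k^3\rho)^2=\frac{128k^7\rho^2}{q}.$$

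The choice of $\epsilon$ gives $n\epsilon^2/q^k\le1/16$ and $B\rho^2\le q/(1600k^8)$. As $k\ge2$, the latter implies $B\chi\le1/16$. Lemma B.1 with $M=q^k$ proves (5). ∎

We record two bounds for the remaining proofs. First, (5) implies

$$\mathrm{Regret}_T\ge\frac{c_k}{8}\sqrt{q^kn}\qquad\text{if }n\ge q^k\text{ and }B\le n^{1/k}.\tag{10}$$

Second, the classical many-armed bound holds in our model for every budget:

$$R^*(B)\ge\frac{\sqrt{mn}}{40}\qquad\text{if }d\ge2,\ 4\le m\le n,\ N\ge Km.\tag{11}$$

To see this, use types $w\in[m]$ with $x_w=(1,w/m)/\sqrt2$ and $\psi_w=(1,\mathbf e_w)/\sqrt2$, where $\mathbf e_w$ is a standard basis vector of $\mathbb R^m$. Take $\theta=(1,0)/\sqrt2$ and $\omega=(1,\epsilon\mathbf e_{w^*})/\sqrt2$, with $\epsilon=\sqrt{m/n}/5$. We may assume $B\le n$, and then Lemma B.1 applies with $\chi=\epsilon^2/m$.

**The proof of Theorem 5.3.** The two upper bounds follow from Theorem 5.1, using the coupled variant and $p=1$ respectively. The condition $n\ge(K+m)^4$ absorbs the additive terms. The lower bound on $R^*(n)$ is (11).

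For $R^*(0)$, fix an even $r\ge1/\xi$. Let $s$ be the largest even integer not exceeding $r\log_dm$. Then $r\le s\le rA$, so $k=r+s$ is bounded. Put $q=\lfloor(2^{-k}d)^{1/r}\rfloor$, which is at least two for large $d$. We have

$$\binom krq^r\le d,\qquad\binom ksq^s\le d^{s/r}\le m,\qquad dm\ge q^k=\Omega(d^{1+s/r}).$$

Since $d^{s/r}\ge md^{-2/r}$, inequality (10) gives the claim. If $m=\lceil d^\nu\rceil$ with $\nu$ rational, choose $r$ so that $r$ and $s=r\nu$ are both even. The same calculation gives $q^k=\Omega(dm)$. ∎

**The proof of Theorem 5.4.** For (a), apply Theorem 5.1 with $\gamma+d^p=\tilde O(m)$. The assumption on $n$ gives $K+m\le n^{1/(p+1)}$ and $(K+d)m\le\sqrt{mn}$. These yield the stated budget and regret. The matching lower bound is (11).

For (b), take $r=1$, $s=p$, $k=p+1$ and $q=\lfloor d/k\rfloor\ge\max\{2,d/(2k)\}$. The pool of Theorem 5.2 has feature dimension at most $kq\le d$ and rank at most $kq^p\le d^p\le m$. It has at most $Kdm$ clients, and $n\ge q^k$. Inequality (10) gives $R^*(B)=\Omega(\sqrt{d^{p+1}n})$. If $m=d^p$, the coupled variant matches this bound up to logarithms, because $Kdm\le\sqrt{dmn}$. ∎
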